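# Well-Tempered Metadynamics Converges Locally on Unbounded Domains under Growth and Relaxation Conditions

Claude

*Autonomous unpublished manuscript*

Convergence theory for well-tempered metadynamics has required the collective variables to range over a finite region. This Letter treats the discrete stochastic algorithm on all of $\mathbb R^d$, with uncorrected Gaussian hills of any height and width and any finite bias temperature. No boundedness of the bias is assumed. The free energy may be any sum of a Sobolev function of order $r>d/2$ and a smooth function whose derivatives share a polynomial growth exponent, provided its Boltzmann weight is integrable. Suppose the dynamics depends Lipschitz continuously on the bias. Then the bias converges to its designed end state, locally uniformly and up to a constant, on almost every run whose range after $n$ hills is $n^{o(1)}$ and whose frozen-bias relaxation time is at most $n^\kappa$, with $\kappa<1/2$. These dynamical conditions are proved for Gaussian random-walk Metropolis sampling of potentials with regular superquadratic growth. The Gaussian-weighted mean error is $O((\ln\ln n)^{-r/2})$, and this exponent is optimal. Some growth restriction is necessary: for $F(s)=\exp|s|^\lambda$ with $\lambda>2$, convergence fails even with exact sampling.

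---

Metadynamics [1] computes a free energy surface $F$ over a few collective variables (CVs) by placing repulsive hills where a simulation has already been. Its well-tempered form (WTMetaD) [2] lowers the hills as bias accumulates, so that the bias should approach a known multiple of $-F$. Many CVs, including displacements, energies, and linear projections, have no natural bounded range.

The convergence results known to us do not cover such CVs. Dama, Parrinello, and Voth [3] established convergence assuming a finite CV region, a bias confined to a compact set once its mean is removed, and a probability density from which hills accumulate evenly. Fort *et al.* [4] removed the stability assumption for a CV with finitely many values. Badanin and Rogacheva [5] recently studied the deterministic limit equation with Gaussian hills in one dimension. They proved convergence on the circle, and divergence both on a finite interval and for the INTERVAL scheme, which holds the bias constant outside an interval.

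On $\mathbb R^d$ all three assumptions of Ref. [3] fail. Hills of nearly full height can be laid at the edge of the explored region at arbitrarily late times, and no probability density deposits Gaussians evenly. This Letter shows that the method nevertheless converges locally, under the conditions stated next. The argument passes through an auxiliary time scale, an ordinary differential equation (ODE) valid on a slowly growing ball, and a localized Lyapunov function. The main new step is an estimate showing that Gaussian hills remain positive definite after localization, up to a negligible error. Supporting calculations are given in full in the Supplemental Material below.

After a linear change of CV, any fixed Gaussian hill has unit covariance. Starting from $V_0=0$ and a fixed system state $x_0$, the rule is

$$
x_{n+1}\sim P_{V_n}(x_n,\cdot),\qquad V_{n+1}(s)=V_n(s)+h\,e^{-V_n(s_{n+1})/\Delta T}e^{-|s-s_{n+1}|^2/2}. \tag{1}
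$$

Here $s_n=s(x_n)\in\mathbb R^d$, and $P_V$ is the Markov kernel of the full system between depositions. The parameters $h,T,\Delta T>0$ are arbitrary, and the CV dynamics need not be Markovian. Write $p_V\propto e^{-(F+V)/T}$ for the biased equilibrium density, and set $a=T/(T+\Delta T)$ and $b=1-a$. There are two standing conditions.

**(F)** The weight $e^{-F/T}$ is integrable and $F=F_0+F_1$. Here $F_1\in H^r(\mathbb R^d)$ with $r>d/2$, while $F_0$ is smooth and $|\partial^\alpha F_0|\le C_\alpha(1+|s|)^M$ for one $M\ge1$ and all multi-indices $\alpha$.

**(K)** For biases that are finite sums of hills, $\sup_x\|P_V(x,\cdot)-P_{V'}(x,\cdot)\|_{\rm TV}\le C\|V-V'\|_{C^1}$.

The relaxation requirement of Ref. [3] is replaced by the following event.

**($\mathcal R$)** The run satisfies $|s_n|\le n^{o(1)}$. Moreover, there are $\kappa<1/2$ and $\varepsilon>0$ such that, for all large $n$ and all $m\ge n^\kappa$, the CV distribution after $m$ steps of the frozen kernel $P_{V_n}$ from $x_n$ is within $n^{-\varepsilon}$ of $p_{V_n}$ in total variation.

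**Theorem 1.** *Assume (F) and (K). Almost surely on $\mathcal R$, there are numbers $c_n\to\infty$ such that the error $e_n=V_n+(1+T/\Delta T)^{-1}F-c_n$ satisfies*

$$
\int|e_n(s)|\,e^{-|s|^2/2}ds=O\big((\ln\ln n)^{-r/2}\big), \tag{2}
$$

*and, for every compact set $S$ and every $|\alpha|<r-d/2$,*

$$
\sup_S|\partial^\alpha e_n|=O\big((\ln\ln n)^{-(r-|\alpha|-d/2)/2}\big). \tag{3}
$$

*If also $F(s)\ge c|s|-C$ with $c>0$, then, with $Z_*=\int e^{-F/(T+\Delta T)}ds$,*

$$
c_n=\Delta T\ln\frac{(2\pi)^{d/2}h\,n}{\Delta T\,Z_*}+o(1),\qquad p_{V_n}\to \frac{e^{-F/(T+\Delta T)}}{Z_*}\ \text{ in }L^1(\mathbb R^d). \tag{4}
$$

For a standard sampler, nothing about the run needs to be assumed.

**Theorem 2.** *Let $U\in C^1(\mathbb R^D)$ satisfy $x\cdot\nabla U\ge c|x|^q$ and $|\nabla U|\le C|x|^{q-1}$ for large $|x|$, with $c>0$ and $q>2$. Let $s:\mathbb R^D\to\mathbb R^d$ be Lipschitz, and suppose its free energy under $e^{-U/T}$ satisfies (F). Let $P_V$ be a fixed positive number of Metropolis steps for $e^{-(U+V\circ s)/T}$, with centered Gaussian increments of any fixed nondegenerate covariance. Then (K) holds and $\mathcal R$ has probability one. Hence Theorem 1 applies almost surely.*

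An example is $U(s,y)=|s|^4+|y|^4+W(s,y)$, where $W$ is any smooth coupling that is bounded together with each derivative. Theorem 2 is proved in Supplement C. Below, $C$ and $c$ denote positive constants that may depend on the model and the run, but not on time.

To begin the proof of Theorem 1, let $g$ be the standard normal density and put $f=F/T$, $v_n=V_n/(bT)$, and $h_0=(2\pi)^{d/2}h/(bT)$. Then

$$
v_n=g*\mu_n,\qquad \mu_n=\sum_{k=1}^n\omega_k\delta_{s_k},\qquad \omega_{n+1}=h_0e^{-av_n(s_{n+1})}.
$$

The biased density is $p_n=e^{-f-bv_n}/Z_n$, and the normalization $Z_n$ decreases with $n$. A hill centered in a unit cube $Q$ has weight at most $h_0e^{-c\mu_n(Q)}$. Thus $e^{c\mu_n(Q)}$ grows by a bounded amount per step, and on every run, for $n\ge2$,

$$
\sup_Q\mu_n(Q)+\|v_n\|_{C^1}\le C\ln n. \tag{5}
$$

The spatial mean of the bias vanishes on $\mathbb R^d$ and cannot serve as a clock. We use instead the logarithm of the clock of Tiwary, Dama, and Parrinello [6],

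$$
\Theta_n=1+\sum_{k<n}h_0/Z_k,\qquad \tau_n=\ln\Theta_n.
$$

Equation (5) gives $Z_0n^{-C}\le Z_n\le Z_0$, so $c\ln n\le\tau_n\le C\ln n$. For $\tau_n\le\tau<\tau_{n+1}$ define $\mu(\tau)=\mu_n$ and $w(\tau)=f+v_n-\tau$. With $c_n=bT\tau_n$, the error is $e_n=bT\,w(\tau_n)$. The mean deposit under equilibrium sampling is exactly

$$
h_0e^{-av_n}p_n=\int_{\tau_n}^{\tau_{n+1}}e^{-w(\tau)}d\tau. \tag{6}
$$

This points to the ODE $\partial_\tau w=g*(e^{-w}-1)$, a form of the equation in Ref. [6]. It contains no normalization, and its fixed point $w=0$ is the designed end state.

We need the ODE only on a ball. Fix a large final time $L$ and set

$$
\tau_*=L^{1/(4d+8)},\qquad R=(\ln L)^3,\qquad B=\{|s|\le R\},\qquad \rho(\tau)=1_{2B}\,(e^{-w(\tau)}-1).
$$

Call a quantity *negligible*, written $O(L^{-\infty})$, if it is $O(L^{-j})$ for every $j$.

**Lemma 1.** *Assume (F) and (K). Almost surely on $\mathcal R$, for large $L$ and uniformly in $\tau\in[\tau_*,L]$,*

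$$
\int_{2B}e^{-w(\tau)}ds\le C\tau^{d+1}, \tag{7}
$$

$$
w(\tau)=w(\tau_*)+\int_{\tau_*}^{\tau}g*\rho(\tau')\,d\tau'+O(L^{-\infty})\quad\text{uniformly on }B. \tag{8}
$$

The proof of this lemma comes after its consequences.

The natural Lyapunov function is $\int\psi(w)ds$, where $\psi(w)=e^{-w}-1+w$. It is the unnormalized analog of the relative entropy in Ref. [3] and is also used for competition equations [7]. On $\mathbb R^d$ it is infinite, so we insert the weight $\varphi^2$, where

$$
\varphi(s)=e^{-|s|^2/\ell^2},\qquad \ell=(\ln L)^2.
$$

This weight is negligible outside $B$, but it spoils the exact positivity on which the entropy argument depends. The next lemma, proved in Supplement A, repairs this. Identify densities with measures, and define an inner product and norm by

$$
\langle\sigma,\sigma'\rangle=\iint\varphi(s)g(s-s')\varphi(s')\,\sigma(ds)\sigma'(ds'),\qquad\|\sigma\|^2=\langle\sigma,\sigma\rangle.
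$$

**Lemma 2.** *There is $\delta=O((\ln L)^{-1/3})$ such that, uniformly over signed measures $\sigma,\sigma'$ on $2B$ whose total variation is at most a fixed power of $L$,*

$$
\Big|\int\varphi^2\,(g*\sigma')\,d\sigma-\langle\sigma,\sigma'\rangle\Big|\le\delta\|\sigma\|\,\|\sigma'\|+O(L^{-\infty}). \tag{9}
$$

In general $f$ is not a superposition of hills, so we separate off its high frequencies. Put $K^2=\frac14\ln L$ and $f^L=[F_1+\chi_0(s/R)F_0]/T$, where $\chi_0$ is smooth, compactly supported, and equal to one on the ball of radius 2. Then $f^L=f$ on $2B$. Cutting its Fourier transform at $|\xi|=K$ gives $f^L=f_>+g*\nu$, where $f_>$ contains the frequencies above $K$.

For each $j$, the cutoff $F_0$ term has $H^j$ norm $O(R^{M+d/2})$, and $R=64K^6$. Taking $j$ large shows that $\|f_>\|_{H^r}\le C$. Since $\hat g=e^{-|\xi|^2/2}$, Plancherel's theorem and the Cauchy–Schwarz inequality give, for $|\alpha|<r-d/2$,

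$$
\|f_>\|_2\le CK^{-r},\qquad\|\partial^\alpha f_>\|_\infty\le CK^{|\alpha|+d/2-r},\qquad\|\nu\|_2\le L^{1/8+o(1)}. \tag{10}
$$

Let $\sigma_0(\tau)=1_{2B}[\nu+\mu(\tau)-\tau]$. By Eq. (5) and the Gaussian decay of $g$,

$$
w(\tau)=f_>+g*\sigma_0(\tau)+O(L^{-\infty})\quad\text{on }B, \tag{11}
$$

and each derivative of the remainder is also negligible. Now define

$$
\sigma(\tau)=\sigma_0(\tau_*)+\int_{\tau_*}^\tau\rho\,d\tau',\qquad u=f_>+g*\sigma,
$$

$$
E(\tau)=\int_B\varphi^2\psi(u)\,ds,\qquad E_*=\int_B\varphi^2\psi(f_>)\,ds\le CK^{-2r}.
$$

By Eqs. (8) and (11), $u-w$ is negligible on $B$. By Eq. (7), both $\psi'(u)+\rho$ and $\psi(u)-\psi(w)$ are then negligible in $L^1(B)$. Also $\partial_\tau u=g*\rho$ for almost every $\tau$. Lemma 2 therefore gives

$$
E'\le-\tfrac12\|\rho\|^2+O(L^{-\infty}). \tag{12}
$$

Convexity of $\psi$ and a second use of Lemma 2 give

$$
E-E_*\le\int_B\varphi^2\psi'(u)\,(g*\sigma)\,ds\le-\langle\rho,\sigma\rangle+\delta\|\rho\|\,\|\sigma\|+O(L^{-\infty}). \tag{13}
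$$

We combine these through the standard potential for convex gradient flows [8],

$$
J=\tau(E-E_*)+\tfrac12\|\sigma\|^2.
$$

Because $\partial_\tau\sigma=\rho$, the terms $\langle\rho,\sigma\rangle$ cancel, leaving

$$
J'\le\delta\|\rho\|\,\|\sigma\|-\frac\tau2\|\rho\|^2+O(L^{-\infty})\le\frac{\delta^2}{2\tau}\|\sigma\|^2+O(L^{-\infty}).
$$

If $E\le E_*$ at some time in $[\tau_*,L]$, Eq. (12) gives $E(L)\le E_*+O(L^{-\infty})$. Otherwise $J'\le\delta^2J/\tau+O(L^{-\infty})$ throughout, and so $J(L)\le L^{\delta^2}[J(\tau_*)+1]$. Equations (5), (7), and (10) give $E(\tau_*)\le\tau_*^{d+1}L^{o(1)}$ and $\|\sigma(\tau_*)\|\le L^{1/8+o(1)}$. Hence $J(L)\le L^{1/4+o(1)}$. In either case $E(L)\le E_*+L^{-1/2}$, and therefore

$$
\int_B\varphi^2\psi(w(L))\,ds\le CK^{-2r}. \tag{14}
$$

Take $L=\tau_n$, so that $K^2$ is comparable to $\ln\ln n$. We have $|w|\le C[\psi(w)^{1/2}+\psi(w)]$ and $g\le\varphi^2$. The integral of $|w(L)|g$ outside $B$ is negligible. Equation (2) follows from Eq. (14).

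For the pointwise estimate, choose $\eta_0$ whose Fourier transform is smooth, compactly supported, and equal to one on the unit ball. Let

$$
\eta(s)=K_1^d\eta_0(K_1s)e^{-|s|^2},\qquad K_1=C_1K.
$$

Then $\hat\eta$ is a Gaussian average of translates of $\hat\eta_0(\cdot/K_1)$. It is bounded, and $|1-\hat\eta|\le Ce^{-cK_1^2}$ for $|\xi|\le K_1/2$. For $y=g*\sigma_0(L)$, Fourier inversion gives

$$
\|\partial^\alpha(y-\eta*y)\|_\infty\le L^2e^{-cK_1^2}\le1/L
$$

when $C_1$ is large enough. Moreover,

$$
|\partial^\alpha\eta(s)|\le CK^{d+|\alpha|}(1+K|s|)^{-d-1}e^{-|s|^2/2}.
$$

For $s\in S$ we have $e^{-|s-z|^2/2}\le C\varphi(z)^2$. On $B$, Eq. (11) bounds $|y|$ by $|f_>|+|w(L)|$ up to a negligible error, and the complement of $B$ contributes negligibly to the convolution. Equations (10) and (14) now give

$$
\sup_S|\partial^\alpha\eta*y|\le CK^{|\alpha|}\big(K^{d/2-r}+K^{d-2r}\big).
$$

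Differentiating Eq. (11) proves Eq. (3). Equation (4) is derived in Supplement B.

Two examples, proved in Supplement D, limit any extension of this result.

**Theorem 3.** *(i) For every $d$ and $r>d/2$ there is an $F$ satisfying (F), equal to $|s|^4$ outside a compact set, with the following property. For every run and every choice of $c_n$, the left side of Eq. (2) is at least $c(\ln\ln n)^{-r/2}/\ln\ln\ln n$ for all large $n$.*

*(ii) Let $d=1$ and $F(s)=\exp|s|^\lambda$ with $\lambda>2$, and draw $s_{n+1}$ exactly from $p_{V_n}$. Then (K) holds and $\mathcal R$ has probability one, but the oscillation of $V_n+bF$ over $[-1,1]$ tends to infinity almost surely.*

It remains to derive the local ODE, that is, to prove Lemma 1. We compare the run with frozen dynamics over short blocks, a device from the theory of adaptive Monte Carlo [9]. Since hill heights need not become uniformly small, we first cap them and then show that the cap is inactive near the origin.

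By taking a countable union of events, we may fix $\kappa\in(0,1/2)$ and $\varepsilon\in(0,1)$ in $\mathcal R$. Put $\gamma=\frac13\min(\varepsilon,1-2\kappa,\frac15)$. For a horizon $N$, define the capped heights

$$
H_k(s)=h_0\min(e^{-av_k(s)},N^{\gamma-1}).
$$

Let $\chi$ range over a deterministic family of at most $N^C$ functions with values in $[0,1]$. We claim that, almost surely on the event, for all large $N$,

$$
\Big|\sum_{k<n}\Big[(\chi H_k)(s_{k+1})-\int\chi H_kp_k\,ds\Big]\Big|\le h_0N^{-\gamma}\quad\text{for all }n\le N\text{ and all }\chi. \tag{15}
$$

To prove this, let $\Phi_k=N^{1-\gamma}\chi H_k/h_0\in[0,1]$, $m=\lceil N^\kappa\rceil$, and $W_k=\mu_k(\mathbb R^d)$. On $\mathcal R$, Eq. (5) gives $W_{N+m}\le N^{o(1)}$. By (K), the kernels at times $k$ and $k+j$ differ by at most $C_0(W_{k+j}-W_k)$. Set

$$
\beta_k=\min\{1,\,C_0m(W_{k+m}-W_k)\},
$$

and let $\mathbb E_k$ denote expectation given the run up to time $k$.

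Consider the process $j\mapsto[P_{V_k}^{m-j}(\Phi_k\circ s)](x_{k+j})$ for $0\le j\le m$, stopped when $C_0m(W_{k+j}-W_k)$ first exceeds one. Before stopping, each conditional mean increment has size at most $\beta_k/m$. If it stops early, then $\beta_k=1$, which bounds the remaining change. Hence

$$
\Big|\mathbb E_k\Phi_k(s_{k+m})-\int\Phi_kp_k\,ds\Big|\le\delta_k+2\,\mathbb E_k\beta_k,
$$

where $\delta_k$ is the total variation error of the frozen CV distribution after $m$ steps. On the event, $\sum_{k<N}\delta_k\le CN^{1-\varepsilon}$ and $\sum_{k<N}\beta_k\le C_0m^2W_{N+m}\le N^{2\kappa+o(1)}$.

The variables $\Phi_k(s_{k+m})$ and $\beta_k$ lie in $[0,1]$ and are known at time $k+m$. After subtraction of their $\mathbb E_k$ expectations, their sums split into $m$ martingales according to $k$ modulo $m$. By Azuma's inequality, the probability that any such partial sum exceeds $N^{4/5}$ in absolute value is at most $N^Ce^{-cN^{1/10}}$. This is summable in $N$.

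Finally, $\sum_{k<n}\Phi_k(s_{k+m})$ and $\sum_{k<n}\Phi_k(s_{k+1})$ differ by at most $CmW_{N+m}+m$. To see this, replace $\Phi_k$ by $\Phi_{k+m-1}$ in the first sum and shift the index. All these errors are $o(N^{1-2\gamma})$, which proves Eq. (15).

Taking $\chi=1$ gives

$$
\sum_{k<N}\int H_kp_k\,ds\le W_N+1\le N^{o(1)}. \tag{16}
$$

Put $N'=\lfloor N/2\rfloor$. By Markov's inequality, for some $k\le N'$ the set $\{e^{-av_k}\le N^{\gamma/2-1}\}$ has $p_k$ probability at least $1/2$. For this $k$, and hence for all later ones,

$$
Z_k\le2Z_0N^{-(1-\gamma/2)b/a}.
$$

Let $B_N$ be the ball of radius $(\ln N)^{1/(2M)}$. On $2B_N$ we have $|f|\le C\sqrt{\ln N}$. For $s\in B_N$ and $k\le N$, integration over a ball of radius $1/\ln N$ around $s$, together with Eq. (5), gives $Z_k\ge N^{-o(1)}e^{-bv_k(s)}$. Consequently

$$
e^{-av_k}\le N^{\gamma-1}\quad\text{on }B_N\text{ for }N'\le k\le N. \tag{17}
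$$

Thus the cap is inactive there.

Next take $\chi=1_\Omega$, where $\Omega$ is $\{|s|\le\ln N\}$ or $\mathbb R^d$, and define $A_n=\{e^{-av_n}\le(n+1)^{\gamma-1}\}$. Since the bias increases, on $A_{N-1}$ we have

$$
H_kp_k\ge(\Theta_{k+1}-\Theta_k)e^{-f-v_{N-1}}\qquad(k<N).
$$

Summing and using Eq. (15) yields

$$
(\Theta_N-1)\int_{\Omega\cap A_{N-1}}e^{-f-v_{N-1}}ds\le\sum_{k<N}\int_\Omega H_kp_k\,ds\le\mu_N(\Omega)+1. \tag{18}
$$

For $\tau\in[\tau_*,L]$, choose $N$ with $\tau_{N-1}\le\tau<\tau_N$. Then $\ln N$ is comparable to $\tau$, so $2B\subset B_N\subset A_{N-1}$ for large $L$. Equations (5) and (18), with $\Omega=\{|s|\le\ln N\}$, prove Eq. (7).

Lastly take $\chi=1_{B_N}g(z-\cdot)$, with $z$ in a $1/N$ net of $B_N$. For $N'\le n\le n'\le N$, Eqs. (6), (15), and (17) give

$$
g*[1_{B_N}(\mu_{n'}-\mu_n)](z)=\int_{\tau_n}^{\tau_{n'}}g*[1_{B_N}e^{-w}](z)\,d\tau+O(N^{-\gamma}). \tag{19}
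$$

The measures on the two sides have mass $O((\ln N)^{d+1})$ by Eqs. (5) and (18). The estimate therefore extends from the net to every $z\in B_N$.

The steps corresponding to $[\tau_*,\tau]$ are covered by $O(L)$ such blocks, each with $c\tau_*\le\ln N\le CL$. Their total error is negligible. An incomplete step at either end contributes no more than a complete step, which is $O(N^{-\gamma})$ by Eqs. (17) and (19). For $z\in B$, replacing $1_{B_N}$ by $1$ on the left and by $1_{2B}$ on the right has a negligible effect. Since $g*1_{2B}=1+O(L^{-\infty})$ on $B$, Eq. (8) follows, and Lemma 1 is proved.

Under (F), (K), and $\mathcal R$, then, the usual free energy estimator of WTMetaD is asymptotically exact on every compact set, with no finite domain, boundary correction, or bound on the bias. Two questions remain. First, the verification of $\mathcal R$ in Theorem 2 uses occasional long Gaussian proposals. For molecular dynamics, relaxation remains a hypothesis, as it was in Ref. [3]. Second, the precise growth of $F$ at which convergence breaks down is not determined by Theorems 1 and 3.

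---

[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).

[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).

[3] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).

[4] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, arXiv:1610.09194.

[5] A. Badanin and O. Rogacheva, arXiv:2609.01934; arXiv:2611.36619.

[6] P. Tiwary, J. F. Dama, and M. Parrinello, arXiv:1510.01649; see also P. Tiwary and M. Parrinello, J. Phys. Chem. B **119**, 736 (2015).

[7] P.-E. Jabin and G. Raoul, J. Math. Biol. **63**, 493 (2011). Positivity of the kernel's Fourier transform is used on the whole line by H. Berestycki, G. Nadin, B. Perthame, and L. Ryzhik, Nonlinearity **22**, 2813 (2009).

[8] See, e.g., N. Bansal and A. Gupta, Theory Comput. **15**(4), 1 (2019).

[9] G. O. Roberts and J. S. Rosenthal, J. Appl. Probab. **44**, 458 (2007). Mixing constants that grow with time are treated by E. Saksman and M. Vihola, Ann. Appl. Probab. **20**, 2178 (2010).

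[10] S. F. Jarner and E. Hansen, Stoch. Process. Appl. **85**, 341 (2000); S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, London, 1993).

## Supplemental Material

**A. Proof of Lemma 2.** Write $g=\bar g*\bar g$ with $\bar g(y)=\pi^{-d/2}e^{-|y|^2}$, so that $\|\sigma\|=\|\bar g*(\varphi\sigma)\|_2$. Define

$$
T_\pm\vartheta(z)=\int\bar g(z-s)\,[\varphi(s)/\varphi(z)]^{\pm1}\,\vartheta(ds).
$$

Then $\int\varphi^2(g*\sigma')\,d\sigma=\int T_+(\varphi\sigma)\,T_-(\varphi\sigma')\,dz$. It therefore suffices to prove

$$
\|T_\pm\vartheta-\bar g*\vartheta\|_2\le C(\ln L)^{-1/3}\|\bar g*\vartheta\|_2+O(L^{-\infty}) \tag{S1}
$$

for $\vartheta$ supported in $2B$ with total variation at most $L^C$.

With $y=z-s$, the kernel of $T_\pm$ is

$$
\bar g_\zeta(y)=\pi^{-d/2}e^{-\theta|y|^2+\zeta\cdot y},\qquad\theta=1\pm\ell^{-2},\qquad\zeta=\pm2z/\ell^2.
$$

If $|z|>3R$, then $|y|\ge|z|/3$. Both this kernel and $\bar g(y)$ are then at most $e^{-|z|^2/18}$, so this region contributes negligibly.

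If $|z|\le3R$, then $|\zeta|\le6/\ln L$. For fixed $z$, the function $\zeta\mapsto[(\bar g_\zeta-\bar g)*\vartheta](z)$ is entire on $\mathbb C^d$. By Cauchy's formula, its modulus at the required point is at most $2^d$ times its mean modulus on the torus $|\zeta_1|=\dots=|\zeta_d|=12/\ln L$. This torus does not depend on $z$. The contribution to Eq. (S1) is thus at most $2^d\sup_\zeta\|(\bar g_\zeta-\bar g)*\vartheta\|_2$, with the supremum over the torus.

The Fourier transform of $\bar g_\zeta$ is

$$
\theta^{-d/2}\exp\big[(\zeta-i\xi)\cdot(\zeta-i\xi)/(4\theta)\big].
$$

For $|\xi|\le(\ln L)^{2/3}$ it equals $e^{-|\xi|^2/4}[1+O((\ln L)^{-1/3})]$, and $e^{-|\xi|^2/4}$ is the transform of $\bar g$. For larger $|\xi|$ both transforms are at most $Ce^{-|\xi|^2/8}$. Their contribution is negligible because $|\hat\vartheta|\le L^C$. Plancherel's theorem gives Eq. (S1). ∎

**B. Proof of Eq. (4).** For $k<N$ we have $H_k=h_0N^{\gamma-1}$ outside $A_k$. Equation (16) therefore gives $\sum_{k<N}p_k(A_k^c)=o(N)$, so $p_n(A_n)\to1$ along a set $\mathcal N$ of integers of density one. With $L=\tau_n$ and $w_n=w(\tau_n)$,

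$$
Z_n\Theta_n^b\,p_n=e^{-af-bw_n}. \tag{S2}
$$

Integrate this over $A_n$, which contains $\{|s|\le\ell\}$ by Eq. (17). The integral over that ball tends to $Z_*$, by Eq. (14) and the bound $|e^{-bw}-1|\le C[\psi(w)^{1/2}+\psi(w)]$.

On the rest of $A_n$, use Hölder's inequality in the form $\int e^{-af-bw}\le(\int e^{-f})^a(\int e^{-w})^b$, together with Eq. (18). The part $\ell<|s|\le\ln(n+1)$ contributes at most $Ce^{-c\ell}L^{d+1}$. The remaining part contributes at most $n^{-c+o(1)}$. Both tend to zero, so $Z_n\Theta_n^b\to Z_*$ along $\mathcal N$.

Since $\Theta_{n+1}-\Theta_n=h_0/Z_n$, it follows that

$$
\Theta_{n+1}^a-\Theta_n^a\to ah_0/Z_* \tag{S3}
$$

along $\mathcal N$. In particular $\Theta_n^a\ge cn$. Consecutive elements $k<k'$ of $\mathcal N$ satisfy $k'-k=o(k)$. As the increments of $\Theta$ increase,

$$
\Theta_{k'}-\Theta_k\le C(k'-k)\Theta_{k'}^b=o(\Theta_{k'}).
$$

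Monotonicity of $Z_n$ and $\Theta_n$ now extends $Z_n\Theta_n^b\to Z_*$, and hence Eq. (S3), to all $n$. Thus $a\tau_n=\ln(ah_0n/Z_*)+o(1)$, which is the stated formula for $c_n$. Equations (3) and (S2) give $p_n\to e^{-af}/Z_*$ pointwise, and Scheffé's lemma gives convergence in $L^1$. ∎

**C. Proof of Theorem 2.** We use the drift and regeneration method [10], keeping track of the size of the bias. Acceptance probabilities are Lipschitz in $\|V\|_\infty$, which gives (K).

Absorb $T$ into $U$ and add a constant so that $U\ge0$. Fix a large $N$ and put $\Lambda=C\ln N$. By Eq. (5), every bias up to time $N$ satisfies $0\le v\le\Lambda$ and $\mathrm{Lip}(v\circ s)\le\Lambda$. All estimates below are uniform over such biases. Let $\Pi$ be one Metropolis step, with invariant density $\pi\propto e^{-U-bv\circ s}$.

*Inward moves.* There are constants $A\ge2$ and $c_1>0$ with the following property. If $t=|x|$ is large and $A\le j\le t/2$, then every $y$ within distance one of $x-jx/t$ satisfies

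$$
U(y)\le U(x)-c_1jt^{q-1}. \tag{S4}
$$

Indeed, the radial move lowers $U$ by at least $cj(t/2)^{q-1}$, and the final displacement changes it by at most $Ct^{q-1}$. Such a move is proposed with probability at least $e^{-Cj^2}$. It is always accepted if $c_1jt^{q-1}\ge\Lambda$.

*Confinement.* Let $Y=e^{U/(A'\Lambda)}$ with $A'\ge2$. Proposals that raise $U$ contribute to $\Pi Y/Y-1$ at most

$$
\sup_{z>0}\ \min(1,e^{\Lambda-z})\,(e^{z/(A'\Lambda)}-1)\le C/A'.
$$

For $|x|\ge t_2=C(A'\Lambda)^{1/(q-1)}$, the move with $j=A$ is accepted and at least halves $Y$. Its probability has a positive lower bound independent of $A'$. Fixing $A'$ large, and using $U\le C\Lambda t_2$ for $|x|\le t_2$, we obtain

$$
\Pi Y\le(1-c)Y+e^{Ct_2}. \tag{S5}
$$

Since $q>2$, we have $e^{Ct_2}=N^{o(1)}$. Iterating Eq. (S5) along the adaptive run gives $\mathbb EY(x_N)\le N^{o(1)}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Y(x_N)\le N^2$ for all large $N$. Hence $|s_N|\le C(\ln N)^{2/q}$.

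*Regeneration.* Let $t_1=C_2\Lambda^{1/q}$ with $C_2$ large, so that $\pi(|x|>t_1)\le1/N$. The function $\ln\pi$ is $C\Lambda$-Lipschitz on the ball of radius $t_1+1$. Because $\pi$ integrates to one, $\pi\le C\Lambda^D$ on the ball of radius $t_1$. For $|x|,|y|\le t_1$ it follows that

$$
\Pi(x,dy)\ge c\Lambda^{-D}e^{-Ct_1^2}\pi(y)\,dy=N^{-o(1)}\pi(y)\,dy,
$$

again because $q>2$. The frozen chain can therefore be constructed so that, at each visit to this ball, its next state is with probability $N^{-o(1)}$ an independent draw from $\pi$ conditioned on the ball. Call this a regeneration.

*Reaching the ball.* Start from any $x$ with $Y(x)\le N^2$. By Eq. (S5), after $C\ln N$ steps the chain has radius at most $Ct_2$ with probability at least $1/2$. From radius $t>t_1$, prescribe the inward move with

$$
j(t)=A+\Lambda/(c_1t^{q-1}),
$$

which is at most $t/2$ for large $C_2$. It is accepted, lowers the radius by at least $j(t)/2\ge1$, and leaves the radius above $t_1/4$. At most $Ct_2$ such moves reach the ball. Since $j$ is decreasing, any such sequence of moves satisfies

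$$
\sum j^2\le2\int_{t_1/4}^{Ct_2}j(t)\,dt\le C(t_2+\Lambda^{2/q})=o(\ln N).
$$

A regeneration thus occurs within $i_0=\lceil C\ln N\rceil$ steps with probability at least $N^{-o(1)}$.

Divide the first $N^{1/4}$ steps into blocks of length $i_0$. By Eq. (S5), the probability that $Y>N^2$ at the start of some block is at most $N^{1/4-2+o(1)}$. The probability of no regeneration in these blocks is therefore at most $1/N$. Given the first regeneration time, the law at each later time is within $1/N$ of $\pi$, by invariance. The frozen chain is consequently within $2/N$ of $\pi$ after any $m\ge N^{1/4}$ steps. Projecting to the CV proves $\mathcal R$ with $\kappa=1/4$ and $\varepsilon=1/2$. ∎

**D. Proof of Theorem 3.** (i) Let $\chi\ge0$ be a nonzero smooth compactly supported function, and let $\mathbf u$ be a unit vector. Take

$$
f(s)=|s|^4/T+\chi(s)\sum_{j\ge1}j^{-1}2^{-jr}\cos(2^j\mathbf u\cdot s).
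$$

The second term lies in $H^r$ because $\sum j^{-2}<\infty$. Both $\chi g$ and $|s|^4g$ are Schwartz functions, and the other frequencies of the series lie at distance at least $2^{j-1}$ from $2^j\mathbf u$. Hence, for large $j$,

$$
|\widehat{fg}(2^j\mathbf u)|\ge cj^{-1}2^{-jr}.
$$

Let $c'$ be any constant. If $|c'|$ exceeds a large multiple of $\ln n$, Eq. (5) gives $\int|f+v_n-c'|g\,ds\ge1$. Otherwise, Eq. (5) and the identity $g(s-y)g(s)=(2\pi)^{-d}e^{-|y|^2/4}e^{-|s-y/2|^2}$ give

$$
\big|\widehat{(v_n-c')g}(\xi)\big|\le C(\ln n)e^{-|\xi|^2/4}.
$$

Choose $2^j$ between $3\sqrt{\ln\ln n}$ and $6\sqrt{\ln\ln n}$. At $\xi=2^j\mathbf u$ the last bound is $O(1/\ln n)$. An $L^1$ norm dominates every value of the Fourier transform, so $\int|f+v_n-c'|g\,ds\ge cj^{-1}2^{-jr}$, as claimed.

(ii) Exact sampling satisfies (K) and relaxes in one step. By Eq. (5),

$$
\mathbb P(|s_{n+1}|>t)\le n^C\int_{|s|>t}e^{-f}ds.
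$$

This is summable for $t=(2\ln\ln n)^{1/\lambda}$. Thus, almost surely, $\mathcal R$ holds and $\mu_n$ is supported in $[-t,t]$ for all large $n$.

Since $\omega_{n+1}\ge h_0e^{-aW_n}$, we have $W_n\ge c\ln n$. As $t^2=o(\ln\ln n)$, this gives $v_n(0)\ge(\ln n)^{1-o(1)}$. Write

$$
v_n(s)/v_n(0)=e^{-s^2/2}\mathcal M(s),
$$

where $\mathcal M$ is the moment generating function of a probability measure on $[-t,t]$. Consider the entire function $\Psi(z)=\mathcal M(z)-e^{z^2/2}$.

Suppose the oscillation of $f+v_n$ on $[-1,1]$ is at most $\sqrt{\ln n}$. Then $|\Psi|\le(\ln n)^{-1/3}$ on that interval. For real $z\ge4t$ we have $|\Psi(z)|\ge e^{2tz}-e^{tz}\ge1$, while $|\Psi(z)|\le e^{Ct^2}$ for complex $|z|\le9t$. Hadamard's three-circle theorem, applied to $\zeta\mapsto\Psi((\zeta+\zeta^{-1})/2)$ with radii $1$, $8t$, and $16t$, gives

$$
0\le-\frac{\ln2}{3\ln(16t)}\ln\ln n+Ct^2.
$$

This is false for large $n$, because $\lambda>2$. The oscillation therefore exceeds $\sqrt{\ln n}$ for all large $n$, and $V_n+bF=bT(f+v_n)$ completes the proof. ∎
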